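# Non-Blocking Interpolation Search on Smooth Keys: Θ(log log n) Expected Amortized Steps with up to n/log⁴ n Threads

Claude

*Autonomous unpublished manuscript*

## Abstract

The concurrent interpolation search tree (C-IST) analyzed by Prokopec, Brown and Alistarh updates a set of $n$ smoothly distributed keys in expected amortized $O(\gamma(p+\log\log n))$ steps. Here $p$ is the number of threads, $\gamma$ bounds the contention, and the scheduler is oblivious.

We describe a deterministic linearizable ordered set with lock-free updates and wait-free lookup, predecessor and successor queries. Suppose that the pattern of operations is fixed in advance, and that the keys are drawn independently from an unknown smooth density on a known interval. Then the expected amortized cost of an operation is $O(\log\log N+(p/N)\log^4N)$ steps, where $N=n+p$, even if the scheduler knows every key in advance. For $p\le n/\log^4 n$ this is $O(\log\log n)$, with no dependence on $p$ or $\gamma$. For arbitrary keys, queries take $O(\log N)$ steps and updates take amortized $O(\gamma\log N)$ steps.

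We also prove that the doubly-logarithmic term is optimal for sets with predecessor queries and polylogarithmic word size. The lower bound holds for a single thread and for every smoothness parameter $\alpha>1/2$.

## 1 Introduction

Interpolation search trees support ordered-set operations in expected $O(\log\log n)$ time when the keys come from a *smooth* distribution [1]. The C-IST [2, 3] is a non-blocking variant. Its analysis [3] gives expected $O(p+\log\log n)$ steps for lookups and expected amortized $O(\gamma(p+\log\log n))$ steps for updates, where $\gamma$ bounds the average interval contention. When all threads are busy, the update bound is at least quadratic in $p$. The analysis also assumes that the schedule is independent of the keys.

This paper removes the scheduling assumption, and removes the dependence on $p$ and $\gamma$ for almost linearly many threads. Section 2 presents a new structure, the *gated* interpolation search tree. Our results are the following.

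- In Section 3 we prove that the structure is linearizable, that its updates are lock-free, and that its queries are wait-free. It uses single-word compare-and-swap (CAS) and fetch-and-add (FAA).

- In Section 4 we bound its step complexity in terms of $N=n+p$. For arbitrary keys, queries take $O(\log N)$ steps and updates take amortized $O(\gamma\log N)$ steps. The corresponding bounds in [3] are $O(p+\log n)$ and $O(\gamma(p+\log n))$. Our main theorem concerns a fixed pattern of at least $p$ operations on independent smooth keys from a known interval. Its expected amortized cost is
$$O\!\left(\log\log N+\frac pN\log^4N\right),$$
even when the worst schedule is chosen *after* all keys have been drawn.

- In Section 5 we prove a matching $\Omega(\log\log n)$ lower bound for predecessor search on smooth keys, for polylogarithmic word size and every smoothness parameter $\alpha>1/2$. It applies to randomized structures, and to queries drawn from the key distribution itself.

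As in [3], we count steps and do not model hardware stalls or memory reclamation. We do not claim that the term $(p/N)\log^4N$ is optimal. Section 6 discusses earlier work and the techniques we borrow, and Section 7 concludes.

## 2 Gated Interpolation Search Tree

### 2.1 Model and Data Types

There are $p$ asynchronous threads, and $p$ is known. Keys lie in $[0,1)$. A word holds a key, a pointer or an integer. A step is a read, write, CAS, FAA or arithmetic operation, including rounding down. Memory is initially null, null counters read as zero, and a block is allocated by one FAA on a heap pointer. An operation is invoked at its first step.

We write $\log x$ for $\max(1,\log_2x)$. The algorithm has a constant parameter $\beta\in(0,1]$. The value $\beta=1/2$ serves all the distributions considered in [1, 3].

A shared pointer `current` refers to a *generation*, which is empty at first. A generation $G$ is created from *initial keys* $a_1<\dots<a_n$. It has a counter `tickets` and the parameters
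$$N_G=n+p,\qquad L=\lceil n/4\rceil+2p,\qquad D=\lceil(8/\beta)\log N_G\rceil .$$
Let $B$ be the least power of two above $\log^3N_G$.

The generation starts as the smallest perfect binary tree with at least $\max(n+1,2B)$ leaves. Put $a_0=0$, and $a_i=1$ for $i>n$. *Initial leaf* $i$ *covers* $[a_i,a_{i+1})$, and an inner node covers the union of its children's intervals. The nodes with exactly $B$ initial leaves below them are called *gates*.

Each node $u$ has one mutable field, `u.ver`, which points to a *version*.

- A *leaf version* is an immutable AVL tree of entries (key, count). A key without an entry has count 0, initial keys start with count 1, and a key is *present* when its count is odd.
- A *fork version* holds a splitting point, pointers to two child nodes, and one version of each child. Once a node has children, they never change.

A version $V$ is thus an immutable search tree, which *contains* versions of descendant nodes. We write $\mathrm{count}(V,x)$ for the count of $x$ in it. Every version and AVL node records the number, the minimum and the maximum of the present keys below it.

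A gate version has three more fields: its predecessor `prev`, a bit `frozen`, and a mutable bit `settled`. Initial gate versions are settled and not frozen.

### 2.2 Propagation

Updates are made at leaves and carried up to the gate. They are carried beyond it only if they alter the gate's minimum or maximum.

```
procedure refresh(u)
  V = u.ver
  if u is a gate
    settle(u, V)
    if V.frozen then return
  W = new fork version from the current versions of u's children
  if u is a gate
    W.prev = V
    W.frozen = (G.tickets > L)
    W.settled = not W.frozen and W.min == V.min and W.max == V.max
  CAS(u.ver, V, W)

procedure settle(g, V)
  if not V.settled
    refresh each proper ancestor of g twice, bottom-up
    V.settled = true
```

A gate version is *quiet* if it is created settled, and *loud* otherwise. A call to `settle` is *slow* if it finds the bit unset.

### 2.3 Insertion and Deletion

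Insertion is `update(x, 1)` and deletion is `update(x, 0)`. Both report whether they changed the set.

```
procedure update(x, want)
  loop                                           // one attempt
    G = current
    if FAA(G.tickets, 1) < L                     // FAA returns the old value
      g = locate(G, x)
      repeat                                     // one pass
        descend from g toward x, until a node u has a leaf version V
        j = count(V, x); changed = (j mod 2 != want); ok = true
        if changed
          j = j + 1
          ok = CAS(u.ver, V, change(V, x))
        refresh each proper ancestor of u, up to g, twice, bottom-up
        W = g.ver; settle(g, W)
        if ok and count(W, x) >= j then return changed
      until W.frozen
    rebuild(G)
```

The function `change` increments the count of $x$ by path copying. If $u$ lies $D$ levels below an initial leaf, we call it *capped*, and the result is a leaf version. Otherwise, `change` also splits the entries at the midpoint of $u$'s interval and returns a fork version with two new leaves. A midpoint is stored as the two ends of its initial leaf and a $D$-bit fraction.

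A successful CAS in `update` is called a *change*. The generation *closes* when `tickets` exceeds $L$.

### 2.4 Lookup and Predecessor

The procedure `locate(G, x)` finds the gate that covers $x$. Let $g_0,\dots,g_{m-1}$ be the gates with nonempty intervals. For each power of two $k\le 2m$ and each $i$ with $ik<m$, *window* $(k,i)$ is the interval covered by the gates with indices in $[ik,\min((i+2)k,m))$. It is cut into $k$ *slots* of equal length. A table stores the first and last gate that meet each slot.

The search keeps a range of candidate gates, initially all of them. In each iteration, it takes the least power of two $k$ that is at least the size of the range; these powers are tabulated. If the range starts at index $lo$, it lies in window $(k,\lfloor lo/k\rfloor)$. The search interpolates to find the slot of $x$ and keeps the candidates that meet this slot. It then halves the range with one comparison. An iteration takes $O(1)$ steps, and there are $O(\log N_G)$ iterations.

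```
procedure lookup(x)
  G = current; g = locate(G, x); V = g.ver
  if not V.settled and V, V.prev disagree on the presence of x
    settle(g, V)
  return whether x is present in V

procedure predecessor(x)
  G = current; g = locate(G, x); V = g.ver; settle(g, V)
  if V has a present key <= x then return the largest one
  return the largest present key <= x in G.root.ver, or none
```

Using the stored extremes, each search in a version follows only the path toward $x$. The successor query is symmetric.

### 2.5 Collaborative Rebuilding

The procedure `rebuild(G)` has three phases. Each is a list of tasks that may safely be run more than once.

1. There is one task per gate $g$. It refreshes $g$ twice and calls `settle(g, g.ver)`. After this phase, the thread reads the number of keys from the root version and allocates a null generation of that size. It proposes this generation by `CAS(G.next, null, ·)`, and works on `G.next` from then on.
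2. Each task copies up to $\lceil\log N_G\rceil$ present keys of consecutive ranks from the root version into the sorted array of `G.next`.
3. Each task fills one table entry by binary search, or initializes up to $\lceil\log N_G\rceil$ nodes and their versions. These are laid out in arrays, so their fields can be computed directly from the sorted keys.

The tasks of phases 2 and 3 write by CAS from null, so a late task has no effect. Finally, the thread executes `CAS(current, G, G.next)`.

Each phase has a *progress tree* whose leaves are its tasks. Its versions count unfinished tasks, and a null version means that nothing below it is finished. A *round* consists of a version `snap` of the progress tree and a counter. In the first round, all tasks are unfinished. The phase therefore needs no initialization.

```
procedure doAll()
  loop
    Q = round; R = progress.root.ver
    if R.size == 0 then return
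    if R.size <= Q.snap.size / 2
      CAS(round, Q, new Round(snap = R, next = 0))
    else
      i = FAA(Q.next, 1) mod Q.snap.size         // a draw
      run the i-th unfinished task of Q.snap
      mark its leaf finished; refresh its ancestors twice, bottom-up
```

## 3 Correctness

A gate version has *arrived* once the root version contains it or a later version of the same gate. The *effective* version of a gate is its current version, if that is quiet or has arrived. Otherwise it is the preceding version. The *abstract set* consists of the present keys in the effective versions of the current generation.

**Theorem 3.1 (Linearizability).** *All operations are linearizable.*

We first establish the properties of propagation and rebuilding.

**Lemma 3.2 (Propagation).**

*(a) The version of a descendant contained in `u.ver` never moves back in time. For $x$ covered by $u$, $\mathrm{count}(u.\mathtt{ver},x)$ never decreases, and is at most the count at the leaf covering $x$.*

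*(b) Suppose a thread refreshes the proper ancestors of $v$ up to $u$ twice each, bottom-up, and none of them except possibly $u$ is a gate. Afterwards, either `u.ver` is frozen, or it contains a version of $v$ at least as recent as the one $v$ had at the start.*

*Proof.* Versions are never reused. A successful refresh reads the children after the version it replaces was installed, so it reads child versions at least as recent as the ones in that version. A change only increments a count. Part (a) follows by induction over the execution.

For (b), consider two consecutive refreshes of a node that do not find a frozen version. If both fail, then the version read by the second was installed after the first began. The refresh that replaced this version performed its reads later still. So in every case, some refresh performs all its reads and succeeds during the two calls. Apply this to each ancestor in turn. ∎

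**Lemma 3.3 (Agreement).** *The versions of a gate become effective in order. A version has become effective by the time a call to `settle` on it returns. If the root contains version $V'$ of a gate whose effective version is $E$, then $V'$ is no later than $E$, and all versions from $V'$ to $E$ have the same minimum and maximum.*

*Proof.* By Lemma 3.2(b), a loud version arrives before it is marked settled. A version is replaced only after it is settled. This gives the first two claims.

The version $V'$ has arrived, so it is no later than $E$. Every loud version up to $E$ has arrived, so it is no later than $V'$. The versions after $V'$ and up to $E$ are therefore quiet. ∎

A change that gives $x$ the count $j$ is *committed* if some version of its gate ever has count at least $j$ for $x$.

**Lemma 3.4 (Commitment).** *An attempt makes at most one change. A pass that makes a committed change is the last pass of its operation. If a pass is followed by another pass of the same attempt, then its CAS failed because of a committed change made during that pass.*

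*Proof.* If `ok` holds and $W$ is not frozen, then $\mathrm{count}(W,x)\ge j$ by Lemma 3.2, and the operation returns. If $W$ is frozen, the attempt has no further pass. A frozen version is the last version of its gate, so it includes all committed changes there. This proves the first two claims.

A pass followed by another has a failed CAS and an unfrozen $W$. By Lemma 3.2(b), $W$ includes the change that replaced $V$. ∎

A generation therefore undergoes at most $L$ changes. Its versions have height $O(\log N_G)$, so a query or a pass takes $O(\log N_G)$ steps. While $G$ is current, the size of the abstract set is within $L$ of the number of initial keys. This size plus $p$ is thus $\Theta(N_G)$.

**Lemma 3.5 (Task Sharing).** *Let $k$ threads call `doAll` on $m$ tasks with costs $c_1,\dots,c_m\le c$. No call returns before every task has been completed. The total number of steps is*
$$O\Big(\sum_i c_i+m\log m+k(c+\log m)\log m\Big).$$

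*Proof.* The first claim holds because a leaf is marked only after its task is completed. There are $O(\log m)$ rounds, and a thread tries to replace each at most once.

Fix a round whose snapshot has $r$ tasks. Let $t^*$ be the first time at which the root shows at most $r/2$ unfinished tasks, or the end of the execution if there is none. Suppose that $q$ draws are made in the round before $t^*$.

Just before $t^*$, more than $r/2$ tasks are shown as unfinished, and each has been drawn at least $\lfloor q/r\rfloor$ times. By Lemma 3.2(b), none of the corresponding iterations has ended, so they belong to distinct threads. Hence $\lfloor q/r\rfloor\, r/2\le k$, and $q\le r+2k$. After $t^*$, each thread draws at most once more in this round.

Call a draw *ordinary* if it is among the first $r$ of its round and its iteration ends before $t^*$. All but $O(k)$ draws of the round are ordinary. The ordinary draws of a round name distinct tasks, and those tasks appear in no later snapshot. Each task thus has at most one ordinary draw overall. A draw of task $i$ costs $O(c_i+\log m)$, and the bound follows. ∎

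**Lemma 3.6 (Rebuilding).**

*(a) When $G$ closes, at least $L-p=\Omega(N_G)$ updates have returned from attempts in $G$.*

*(b) Once some thread completes phase 1, the effective versions of $G$ never change, and their present keys are the initial keys of `G.next`.*

*(c) The operations that call `rebuild(G)` are all pending at a common moment. If there are $k\le p$ of them, their calls take $O(N_G+k\log^3N_G)$ steps in total.*

*Proof.* (a) An operation makes at most one attempt per generation. When $G$ closes, $L$ attempts have been admitted and none has seen a frozen version. At most $p$ of them are still pending.

(b) Rebuilding starts only after $G$ closes. By the argument of Lemma 3.2(b), the two refreshes in a task leave its gate frozen. The call to `settle` then makes the frozen version arrive. After phase 1, the root contains exactly the final gate versions, and these are effective.

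(c) Each caller read $G$ from `current`, and cannot return before $G$ is replaced. All callers are therefore pending at the replacement, or at the end of the execution if there is none.

There are $O(N_G/\log^3N_G)$ gates and $O(N_G/\log^2N_G)$ table entries. So each phase has $O(N_G/\log N_G)$ tasks. Tasks of phases 1 and 3 cost $O(\log N_G)$, and tasks of phase 2 cost $O(\log^2N_G)$.

Apart from two boundary paths, a task of phase 2 enters only nonempty subtrees whose present keys all belong to it. The root version has $O(N_G)$ records, so the costs of these tasks sum to $O(N_G)$. Now apply Lemma 3.5. ∎

*Proof of Theorem 3.1.* By Lemma 3.6(b), replacing a generation preserves the abstract set, and the old effective versions stay fixed afterwards. We choose linearization points using the effective versions of the generation $G$ in which the operation runs. A point that falls after the replacement of $G$ is moved back to that replacement. It stays within the operation, which had read $G$ from `current`.

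*Updates.* The changes of a key $x$ in $G$ produce consecutive counts. When the effective count of $x$ rises from $j_0$ to $j_1$, linearize the operations that produced $j_0+1,\dots,j_1$, in this order. They alternate between insertion and deletion, so each correctly reports a change.

These operations have not returned yet, because an update settles a version that includes its change before returning. For the same reason, every update that returns true is linearized. None is linearized twice, by Lemma 3.4. Updates of different keys that take effect at the same step commute.

An update that returns false read some count $j$ at a leaf. At that time the effective count was at most $j$. If it was $j$, linearize the update there. Otherwise, linearize it just after the change that produced $j$, which takes effect before the update returns.

*Queries.* A version $V$ that is read and then settled, or found settled, is effective at some moment of the query. An answer taken from $V$ is correct at that moment. If a lookup skips `settle` on an unsettled $V$, then $V$ and `V.prev` give the same answer, and one of them was effective when $V$ was read.

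Finally, suppose that a predecessor query finds no key $\le x$ in $V$ and reads the root at time $t$. Let $V'$ be the version of $g$ that the root contains.

- Suppose $V'$ has no key $\le x$. By Lemma 3.3, neither does the effective version at time $t$. The answer is the largest maximum among the gates to the left of $g$, and it is correct at time $t$ by the same lemma.
- Otherwise, $V'$ and $V$ have different minima. Since $V$ is no later than the effective version at time $t$, Lemma 3.3 implies that $V'$ is later than $V$. So $V'$ was effective at some moment of the query, and the answer comes from $V'$. ∎

**Theorem 3.7 (Non-Blocking).** *Queries are wait-free and updates are lock-free.*

*Proof.* A query takes $O(\log N_G)$ steps. An attempt has at most $L+1$ passes by Lemma 3.4, and rebuilding terminates by Lemma 3.6(c). If an update runs forever, then infinitely many generations close. By Lemma 3.6(a), infinitely many updates return. ∎

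## 4 Complexity Analysis

We begin with arbitrary keys. The *interval contention* of an operation is the number of operations that overlap it, itself included.

**Theorem 4.1 (Arbitrary Keys).** *A query takes $O(\log(n+p))$ steps, where $n$ is the size of the set at its invocation. An execution of $T$ operations, with maximum set size $n$ and average interval contention at most $\gamma$, takes $O(T\gamma\log(n+p))$ steps.*

*Proof.* The query bound was noted after Lemma 3.4. By Lemma 3.6(a), the values $N_G$ of the closed generations sum to $O(T)$. At most $p$ operations rebuild each of them, so there are $O(T)$ attempts. A change fails at most one pass of each other operation, so Lemma 3.4 allows at most $\gamma T$ additional passes.

It remains to pay $O(\log^3N_G)$ for each caller of `rebuild(G)`. A caller that is not in its first attempt has been pending since $G$ was installed. It overlaps the $\Omega(N_G)$ updates of Lemma 3.6(a), and we charge these overlaps $O(1)$ each.

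The $k$ callers that are in their first attempt overlap one another, and
$$k\log^3N_G\le(k^2+\log^4N_G)\log N_G.$$
Over all generations, the terms $k^2$ sum to at most $\gamma T$, and the terms $\log^4N_G$ sum to $O(T)$. ∎

**Definition 4.2 (Smoothness).** A probability density $\mu$ on $[0,1)$ is *$(\beta,d)$-smooth* if
$$\mu(I)\le d\,(|I|/|J|)^\beta\,\mu(J)$$
for all intervals $I\subseteq J\subseteq[0,1)$ of positive length. We call $\mu(I)$ the *mass* of $I$.

Smoothness with parameter $\alpha\in[1/2,1)$ in [1, 3] requires that a $1/\lceil k^\alpha\rceil$ fraction of any interval hold an $O(k^{-1/2})$ fraction of its mass. Up to the value of $d$, this is the case $\beta=1/(2\alpha)$. Hidden constants below depend only on $\beta$ and $d$.

**Definition 4.3 (Workload).** A *$\mu$-random workload* is a list of $T$ operations, applied to an initially empty set. For each position, one of the following forms is fixed before any key is drawn:

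1. an insertion of a fresh key;
2. a deletion of the key of a specified earlier insertion that has not yet been deleted;
3. a query at a fresh key, or at a uniformly random key among those inserted and not deleted earlier in the list.

Fresh keys are independent samples from $\mu$. Let $x_t$ be the argument of operation $t$. Let $S_t$ be the set produced by the first $t$ operations in list order, and put $N_t=|S_t|+p$.

A *schedule* assigns the operations, in list order, to idle threads and interleaves their steps. The only restriction is that a deletion is invoked when its key is in the abstract set. The schedule may depend on all the keys.

Uniformly random deletions, as in [1, 3], are a mixture of such workloads.

**Theorem 4.4 (Smooth Keys).** *Consider a $\mu$-random workload of length $T\ge p$, where $\mu$ is $(\beta,d)$-smooth.*

*(a) The total number of steps satisfies*
$$\mathbb E\Big[\sup_{\text{schedules}}\text{steps}\Big]=O\Big(\sum_{t=1}^T\Big(\log\log N_t+\frac p{N_t}\log^4N_t\Big)\Big).$$

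*(b) Suppose operation $t$ is a lookup. Its largest cost, over the schedules in which it overlaps no update of $x_t$, has expectation $O(\log\log N_t+\min(p,\log N_t))$.*

The difficulty is that the scheduler can hold back up to $p$ chosen updates for arbitrarily long. The stored keys are then not a random sample. We will show that this affects only a region of small mass.

Cut the list into *epochs*. An epoch that starts after operation $t_0$ has parameter $N=N_{t_0}$ and consists of the next $\lceil N/100\rceil$ operations. It lasts from its first invocation to the first invocation of the next epoch. This division of the list depends on neither the keys nor the schedule.

When $t$ operations have been invoked, the abstract set differs from $S_t$ only in the keys of pending updates. Hence a generation $G$ that is current during the epoch has $N_G=\Theta(N)$. By Lemma 3.6(a), there are $O(1)$ such generations. At most $L+p$ updates are invoked while $G$ is current, since each is admitted to $G$ or stays pending for as long as $G$ is current.

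Count a query as one attempt, and assign each attempt to the epoch in which it reads `current`. An epoch has $O(N)$ attempts.

A *collision* is a pass that fails at a capped leaf and is followed by another pass of the same attempt. The *basic cost* of an attempt is its cost excluding collisions and rebuilding. After a failure at an uncapped leaf, the next pass ends deeper. Thus at most $D+1$ passes are not collisions, and
$$\text{every attempt has basic cost }O(\log^2N).\tag{1}$$

**Lemma 4.5 (Collisions).** *The total cost of collisions, maximized over schedules, has expectation $O(T)$.*

*Proof.* Assign each generation to one epoch during which it is current. A generation has $O(N^2)$ passes, so we may assume that $N$ exceeds a large constant.

Call an update *recent* if it is among the $N^3$ updates on either side of $t_0$, and *stale* otherwise. A stale update with an attempt in $G$ was pending when $G$ was installed. There are at most $p$ such updates, and each is pending during at least $N^3/2$ invocations.

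A capped leaf has mass at most $d2^{-\beta D}=O(N^{-8})$. The probability that two distinct keys of recent updates lie in some interval of this mass is $O(N^{-2})$. This event contributes $O(\log N)$ to the expected cost of the epoch. Assume that it does not occur.

A collision has a loser, and a winner whose committed change caused the failure. Their keys differ, because a deletion starts after the last leaf CAS of the matching insertion. So one of the two is stale.

If the winner is recent, the loser is stale, and its leaf covers only one recent key. That key changes at most twice in $G$. This gives at most $2p$ collisions, at a cost of $O(\log N)$ per stale loser. Spread this cost over the invocations of the preceding epoch, which number $\Omega(N)$. This would give $O((p/N)\log N)$ per invocation, so we use a sharper charge. For a fixed stale loser and a fixed key of a winner, there are at most two collisions over the whole execution, since each of the two updates of that key commits once. Moreover, the winners that this loser meets in generations with $N_G=\Theta(N)$, during a span of $N^3/2$ updates around $t_0$, are all recent and lie within mass $O(N^{-8})$ of its key. Enlarging the constant in the excluded event, they therefore share one key.

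Consequently, for each dyadic scale $N\in[2^j,2^{j+1})$, a stale loser suffers $O(1)$ such collisions per $2^{3j}$ updates invoked while it is pending. Since $N\ge p$, this costs
$$\sum_{j:\,2^{j+1}>p}O(j2^{-3j})=O(1/p)$$
per invocation in its interval.

If the winner is stale, its only committed change causes at most $p$ collisions. Spread their cost $O(p\log N)$ over $N^3/2$ invocations during which the winner is pending. Again, each receives $O(1/p)$.

At most $p$ operations are pending at any invocation, so all these charges total $O(T)$. The parameters $N$ of the epochs also sum to $O(T)$, because $T\ge p$. This pays for the excluded events and the epochs with bounded $N$. ∎

Call an epoch *regular* if $N$ exceeds a large constant and $p\le N/\log^2N$. Fix a regular epoch.

The abstract set has at most $1.011N$ keys during the epoch. A generation that is current during it therefore has at most $1.37N$ initial keys, and $L+p\le0.35N$. Call an update *near* if it is among the $\lfloor0.4N\rfloor$ updates on either side of $t_0$. Every update invoked while such a generation is current is near.

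Let $U$ be $S_{t_0}$ together with the keys of the near updates. Let $C$ be $S_{t_0}$ without these keys. Both consist of samples with indices fixed in advance, and
$$N/10\le|C|\le|U|\le2N.$$

For a generation $G$ that is current during the epoch, let $Z$ be the set of keys of the updates pending at its installation. Then $|Z|\le p$, and:

- every key with an entry in $G$ belongs to $U\cup Z$;
- every key of $C\setminus Z$ is initial in $G$ and never changes in $G$; we call these keys *permanent*;
- no key changes more than twice in $G$.

**Lemma 4.6 (Regularity).** *There is $\lambda=\Theta(\log N)$, with $\lambda\ge1$, such that the following holds with probability at least $1-N^{-2}$. For every interval $I$,*
$$|C\cap I|\ge N\mu(I)/20-\lambda,\qquad|U\cap I|\le4N\mu(I)+\lambda.\tag{2}$$
*Moreover, for every $\tau$, any $\tau$ consecutive operations of the epoch include $O(\tau\mu(I)+\lambda)$ with argument in $I$.*

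*Proof.* Cut $[0,1)$ into $N$ pieces of equal mass. Every interval lies between two unions of consecutive pieces whose masses differ by at most $2/N$. Chernoff bounds and a union bound over the $O(N^2)$ unions give (2).

For the last claim, also take a union bound over the $O(N^2)$ runs of operations. Updates and fresh queries use independent samples, each at most twice. Conditioned on keys satisfying (2), the remaining queries are independent. Each hits $I$ with probability at most $2|U\cap I|/N=O(\mu(I)+\lambda/N)$. Chernoff bounds apply in both cases. ∎

Let $\mathcal E$ denote this event. It does not involve the schedule.

**Lemma 4.7 (Interpolation).** *Assume $\mathcal E$, and suppose that $|Z\cap I|\le N\mu(I)/40+z$ for every interval $I\ni x$. Then an interval around $x$ with at most $k$ permanent keys has mass $O((k+\lambda+z)/N)$, and `locate(G, x)` takes $O(\log\log N+\log(z+2))$ steps.*

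*Proof.* By (2), an interval $I\ni x$ has at least $N\mu(I)/40-\lambda-z$ permanent keys. This gives the first claim. Such an interval also has $O(N\mu(I)+\lambda+z)$ initial keys.

A window with parameter $k$ has at most $2kB$ initial keys. If it contains $x$, its mass is thus $O((kB+z)/N)$. By smoothness, the slot of $x$ has at most a $dk^{-\beta}$ fraction of this mass. So the slot has $O(k^{1-\beta}B+z)$ initial keys.

All but two of the gates meeting the slot lie inside it and have $B$ initial keys each. An iteration therefore reduces $k$ to $O(k^{1-\beta}+z)$. After $O(\log\log N)$ iterations, $k=O(1+z)$, and the halving steps finish the search. ∎

Call $x$ *clean* for $G$ if $|Z\cap I|\le N\mu(I)/(100\lambda)$ for every interval $I\ni x$. Lemma 4.7 applies to clean points with $z=0$. An attempt in $G$ is *clean* if its operation belongs to the epoch and its argument is clean for $G$.

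**Lemma 4.8 (Limited Damage).** *Under $\mathcal E$, all but $O(p\log N)$ attempts of the epoch are clean.*

*Proof.* The points that are not clean form the union of the intervals with $\mu(I)<100\lambda|Z\cap I|/N$. Each such interval meets $Z$, so the union has at most $p$ components.

Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence every finite union of these intervals has mass at most $200\lambda p/N$, and so does the whole union.

By Lemma 4.6, its components contain $O(p\lambda)$ arguments of the epoch. In addition, at most $p$ operations remain from earlier epochs. There are $O(1)$ generations to consider. ∎

**Lemma 4.9 (Clean Attempts).** *There is a random variable of expectation $O(N\log\log N+p\log^4N)$ that, under $\mathcal E$, bounds the total basic cost of the clean attempts for every schedule.*

*Proof.* It suffices to treat one generation. We divide the cost into three parts.

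*Work at and below the gates.* Let $J_t$ be the closed interval between the nearest keys of $C$ strictly below and strictly above $x_t$. If one of them is missing, extend $J_t$ to that end of $[0,1)$. Put $K_t=|U\cap J_t|$, which does not depend on the schedule.

The keys of $U\cup\{x_t\}$ are in uniformly random order. Read them outward from $x_t$ in one direction. Until $p+2$ keys of $C$ have been met, the next key belongs to $C$ with conditional probability at least
$$(|C|-p-2)/|U|\ge1/21.\tag{3}$$
Thus $K_t$ has a geometric tail, and $\mathbb E[K_t^2]=O(1)$.

The interval $J_t$ has at most three keys of $C$. By (2), $N\mu(J_t)\le80\lambda$ and $K_t=O(\lambda)$. If $x_t$ is clean, it follows that $J_t$ avoids $Z$. The keys bounding $J_t$ are then permanent, so the initial leaf covering $x_t$ lies within $J_t$.

At most $2K_t$ changes occur at or below this leaf. The attempt therefore has at most $2K_t+1$ passes. Each costs $O(\log B+K_t)$, apart from slow calls to `settle` and searches of the root version. Adding the cost of `locate` and summing over the epoch gives a bound with expectation $O(N\log\log N)$.

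*Searches of the root version.* A predecessor query searches the root only if there is no permanent key between the left end of its gate and its argument. By Lemma 4.7, all such clean arguments in one gate lie in an interval of mass $O(\lambda/N)$. By Lemma 4.6, there are $O(\lambda)$ of them. Successor queries are symmetric. Over the $O(N/B)$ gates, these searches cost $O((N/B)\lambda\log N)=O(N)$.

*Slow calls to `settle`.* The *margins* of a gate are the maximal intervals at its two ends that contain no permanent key. Suppose that the gate covers $z_g$ keys of $Z$. By (2), its margins have mass $O((\lambda+z_g)/N)$ and contain $O(\lambda+z_g)$ keys of $U\cup Z$.

Every loud version other than the frozen one includes a new change of a key in a margin. The total number of loud versions is therefore
$$O(\lambda N/B+p)=O(N/\log^2N).$$

Put $\tau=\lceil N/\log^2N\rceil$. Call an operation of the epoch *long* if more than $\tau$ operations are invoked while it is pending, and *short* otherwise.

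A long operation is pending at one of the $O(\log^2N)$ invocations $t_0+\tau,t_0+2\tau,\dots$ that lie in or just after the epoch. So there are $O(p\log^2N)$ long operations. A clean attempt has $O(\lambda)$ passes, and each calls `settle` at most three times. The slow calls of long operations thus cost $O(p\log^4N)$.

Now fix a loud version of a gate that covers a clean point. All operations that settle it slowly are pending just before its bit is first set, or at the end of the execution if it never is. The short ones therefore lie among $\tau+1$ consecutive operations.

By Lemma 4.7, the gate has mass $O(B/N)$. By Lemma 4.6, only $O(\tau B/N+\lambda)=O(\log N)$ of those operations have their argument in it. Each settles the version slowly at most once, in $O(\log N)$ steps. Over all loud versions, this costs $O(N)$. ∎

*Proof of Theorem 4.4.* (a) Lemma 4.5 pays for collisions. Rebuilding costs $O(N+p\log^3N)$ per epoch, by Lemma 3.6.

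By (1), the basic cost of any epoch is $O(N\log^2N)$. If the epoch is not regular, this is $O(p\log^4N)$. In a regular epoch, the failure of $\mathcal E$ contributes $O(1)$ in expectation. Under $\mathcal E$, the attempts that are not clean cost $O(p\log^3N)$, by (1) and Lemma 4.8. Lemma 4.9 covers the rest.

Each epoch thus contributes $O(N\log\log N+p\log^4N)$. A complete epoch has $\Omega(N)$ operations, all with $N_t=\Theta(N)$. The first epoch is complete because $T\ge p$, and an incomplete last epoch is charged to its predecessor.

(b) The bound $O(\log N)$ always holds, and it suffices unless the epoch is regular and $\mathcal E$ holds. In that case, Lemma 4.7 with $z=p$ bounds `locate` by $O(\log\log N+\log p)$.

The initial leaf covering $x_t$ covers at most $p+1$ keys of $C$. It therefore lies between the $(p+2)$-th keys of $C$ on the two sides of $x_t$. By (3), this range has $O(p)$ keys of $U$ in expectation, and it has at most $p$ keys of $Z$. So the searches in $V$ and `V.prev` take expected $O(\log B+p)$ steps.

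Finally, the lookup calls `settle` only if an unsettled version includes a new change of $x_t$. The update that made this change would still be pending, which is excluded. ∎

## 5 Lower Bound

In the cell-probe model, a static structure consists of $S$ cells of $w$ bits. A query is charged only for the cells that it reads. We allow the structure to be built with full knowledge of $\mu$, but the query algorithm must learn about $\mu$ through its probes. Both may be randomized. Notation in this section is independent of Section 4.

**Theorem 5.1 (Probe Complexity).** *Fix $0<\beta<1$. There is a constant $d$ with the following property. For all large $n$, all $S\ge n$ and all $w\ge2$, there is a probability distribution over $(\beta,d)$-smooth densities. Draw $\mu$ from it, and draw $n$ keys and a query independently from $\mu$. Any structure that returns the first $6\lceil\log_2n\rceil$ bits of the query's predecessor with probability at least $2/3$ makes*
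$$\Omega\Big(\log\frac{\log n}{\log(Sw/n)}\Big)-O(1)$$
*probes in expectation.*

The hard density is built in $r$ stages. At each stage, a hidden coin decides whether the mass spreads quickly or slowly. We show that, whatever cell the algorithm reads first, one outcome of the coin lets us eliminate that probe.

### 5.1 The Hard Densities

Write keys in base 4, identify a digit string with its interval, and let $\lg=\log_4$. Put $\eta=\min(1/2,\,4^{1-\beta}-1)$. A *tilted* digit with sign $\xi=\pm1$ takes the values $0,1,2,3$ with probabilities
$$\frac14,\quad\frac{1+\xi\eta}4,\quad\frac{1-\xi\eta}4,\quad\frac14 .$$
Its base-4 entropy is a constant $h\in(1/2,1)$. Define
$$R=\lceil14/(1-h)\rceil,\qquad\lambda=\lceil(\lg n)^{2/3}+\lg(Sw/n)\rceil .$$

Let $r$ be the largest integer with $(R+1)^r\lambda\le\lg n$. We may assume $r\ge1$, and it suffices to prove a bound of $r/10$ probes. Note that $r=O(\log\log n)$.

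Put $s_i=(R+1)^{r-i}\lambda$. Let $\ell_i=Rs_i$ for $2\le i\le r$, and choose $\ell_1$ so that $\sum_i\ell_i=\lfloor\lg n\rfloor$. Then, for every $i$,
$$s_i=\lambda+\sum_{j>i}\ell_j,\qquad(1-h)\ell_i\ge14s_i .$$
Put $Q_i=4^{\ell_1+\dots+\ell_i}$, so that $Q_0=1$ and $n/4<Q_r\le n$.

The empty string is the only *node* of stage 1. Each node $v$ of stage $i\le r$ flips an independent fair coin $\theta_v$.

- If $\theta_v=0$, the next $\ell_i$ digits after $v$ are uniform.
- If $\theta_v=1$, the next $\lceil\ell_i/h\rceil\le2\ell_i$ digits are tilted, and $v$ chooses an independent fair sign for each position.

The resulting strings are the nodes of stage $i+1$. All digits after stage $r$ are uniform. The coins and signs determine a density $\mu$.

**Lemma 5.2 (Smoothness).** *Every such $\mu$ is $(\beta,d)$-smooth for $d=64\cdot3^8$.*

*Proof.* Adjacent strings of equal length have the forms $y\,c\,3\cdots3$ and $y\,(c+1)\,0\cdots0$. The digits 0 and 3 always have probability $1/4$. So the masses of the two strings differ by a factor of at most $(1+\eta)/(1-\eta)\le3$.

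Given $I\subseteq J$, choose $k$ and $k'$ with $|J|/8<4^{-k}\le|J|/2$ and $|I|\le4^{-k'}<4|I|$. If $k'<k$, then $|I|>|J|/8$, and there is nothing to prove.

Otherwise, note that $J$ contains a string of length $k$ and meets at most nine. Each of them thus has mass at most $3^8\mu(J)$. The interval $I$ meets at most two strings of length $k'$, and every digit has probability at most $4^{-\beta}$. Hence
$$\mu(I)\le2\cdot3^8\cdot4^{-\beta(k'-k)}\mu(J)\le2\cdot3^8\,(32|I|/|J|)^\beta\,\mu(J).\qquad∎$$

Let $X$ be the query, and let $v_i$ be the node of stage $i$ that is a prefix of $X$. The *cut* $u_i$ is the prefix of $X$ that extends $v_i$ by $\ell_i+3s_i$ digits. If $\theta_{v_i}=1$, the cut ends within the tilted digits of $v_i$. If $\theta_{v_i}=0$, it ends at least $3\lambda$ digits after the last stage. In both cases its length is at most $2\lg n$.

Call $X$ *typical* if, for each prefix $y$ of length at most $2\lg n$, the value $-\lg\mu(y)$ is within $\lambda/2$ of the sum of the entropies of its digits. For fixed $\mu$, the difference is a martingale with bounded increments. By Azuma's inequality, $X$ is atypical with probability $\exp(-\Omega(\lg^{1/3}n))=o(1/r)$.

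Stage $j$ contributes entropy between $\ell_j$ and $\ell_j+1$, and $r\le\lambda/2$. So a typical $X$ satisfies
$$\mu(v_i)\le4^\lambda/Q_{i-1}\qquad(1\le i\le r+1),\tag{4}$$
$$\theta_{v_i}=0\ \Longrightarrow\ \mu(u_i)\le4^{1-2\lambda}/n,\tag{5}$$
$$\theta_{v_i}=1\ \Longrightarrow\ \mu(u_i)\ge4^{-h(\ell_i+3s_i)-\lambda}/Q_{i-1}\ge4^{10s_i}/Q_i.\tag{6}$$

### 5.2 Eliminating Probes

Put $K=5\lceil\lg n\rceil+1$. The *head* of a key is its first $K-1$ digits, its *color* is digit $K$, and its *tail* is the rest. For large $n$, a correct answer reveals the color of the predecessor.

An *$i$-scheme* is a structure whose query algorithm has private coins and also receives the following for free:

- the coins and signs $F_i$ of all nodes of stages at most $i$;
- public randomness $\omega$, independent of $\mu$, $X$, and the heads and colors of the keys;
- *advice* $A$ with entropy $H(A)\le4^{-2\lambda}Q_i$ bits.

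Given $\mu$, the query is independent of the keys, the memory, $\omega$ and $A$. An ordinary structure is a 0-scheme. We allow $\omega$ to include the tails of the keys.

**Lemma 5.3 (Diluted Advice).** *Let $\nu_1,\dots,\nu_m$ be independent. Let $\Delta_j$ be the total variation distance between the law of $(\nu_j,A)$ and the product of its marginals. For any probability vector $\pi$,*
$$\sum_{j:\,\pi_j\le\varepsilon}\pi_j\Delta_j\le\sqrt{\varepsilon H(A)} .$$

*Proof.* Pinsker's inequality gives $\Delta_j^2\le I(\nu_j;A)$, and independence gives $\sum_jI(\nu_j;A)\le H(A)$. Apply the Cauchy–Schwarz inequality. ∎

We use this lemma after conditioning on other variables. The same bound then holds on average, by Jensen's inequality and because conditioning does not increase entropy.

**Lemma 5.4 (A Probe Is Needed).** *For $0\le i\le r$, an $i$-scheme with error at most $0.34$ makes a probe with probability at least $0.4$.*

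*Proof.* Condition on $\mu$, $\omega$ and the heads of the keys. The colors are then independent and uniform. Let $j(X)$ be the key with the largest head below the head of $X$, with ties broken by index. This choice is independent of the colors and the advice.

Every head has mass at most $n^{-3}$. So with probability $1-o(1)$, all heads are distinct and $j(X)$ is the predecessor of $X$. Also with probability $1-o(1)$, every gap between consecutive keys has mass $O(\log n/n)$. Then $j(X)$ takes each value with probability $O(\log n/n)$.

Apply Lemma 5.3 with $H(A)\le4^{-2\lambda}n$. Up to total variation $o(1)$, the color of $j(X)$ is uniform and independent of everything the algorithm sees before probing. It therefore answers correctly without a probe with probability at most $1/4+o(1)$. ∎

**Lemma 5.5 (Elimination).** *Let $1\le i\le r$. An $(i-1)$-scheme with error $\epsilon\le0.34$ and $t$ expected probes yields an $i$-scheme with error at most $\epsilon+o(1/r)$ and at most $t-1/10$ expected probes.*

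*Proof.* Let $Y=(F_{i-1},\omega,A)$ be the free information of the old scheme. The possible cuts of stage $i$ are determined by $F_{i-1}$, and are disjoint intervals.

For a cut $u$, run the old algorithm with information $Y$ on $u$ followed by uniform digits. Let $q_u(c)$ be the probability that its first probe is cell $c$, with $c=\bot$ meaning no probe. Put $\rho=4^{-5s_i}$. A run on a query with cut $u$ and first probe $c\ne\bot$ is *light* if $q_u(c)\le\rho$, and *heavy* otherwise.

*The new advice.* Add to $\omega$ independent exponential variables $E_c$ of mean 1, one for each cell and one for $\bot$. Add to $A$ the address and contents of

1. every cell with $E_c\le\rho$;
2. every cell with $q_u(c)>\rho$ for some cut $u$ of mass at least $4^{10s_i}/Q_i$.

A listed cell takes $w+O(\log n)\le4^\lambda w\le4^{2\lambda}$ bits in a prefix-free encoding. We have $Sw\le4^\lambda n\le4^{s_i+1}Q_i$. So the first list takes at most $\rho Sw4^\lambda\le4^{1-3\lambda}Q_i$ bits in expectation.

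The second list involves at most $4^{-10s_i}Q_i$ cuts, each with at most $4^{5s_i}$ cells. It takes at most $4^{-3\lambda}Q_i$ bits. The old advice also has entropy at most $4^{-3\lambda}Q_i$. For large $n$, the new advice therefore has entropy at most $4^{-2\lambda}Q_i$.

*The new algorithm.* It simulates the old one, and reads listed cells from the advice instead of probing them. From $F_i$ and $X$, it knows $\theta=\theta_{v_i}$ and $u=u_i$.

If $\theta=1$, it simulates the query $X$. If $\theta=0$, it computes
$$c^*=\arg\min_c E_c/q_u(c).$$
It then samples a uniform extension $X'$ of $u$ and the old algorithm's coins, conditioned on the first probe being $c^*$. It simulates the query $X'$ with these coins.

The variables $E_c/q_u(c)$ are independent exponentials whose rates sum to 1. Hence $c^*$ has law $q_u$, and $E_{c^*}/q_u(c^*)$ is exponential with mean 1, independently of $c^*$.

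When $\theta=0$, the digits of $X$ after $u$ are uniform. Averaged over the $E_c$, the simulated query and coins therefore have the same joint law with the data as in the old scheme. In particular, the simulated run has $t$ expected cell accesses and error $\epsilon$.

The predecessors of $X$ and $X'$ agree unless $u$ contains a key. By (5), this has probability $o(1/r)$. This proves the error bound.

*The saving.* Suppose $\theta=0$ and the simulated run is light. Its first cell is in the first list with conditional probability
$$1-e^{-\rho/q_u(c^*)}\ge1-1/e.$$
Suppose instead that $\theta=1$, the run is heavy and $X$ is typical. Then its first cell is in the second list, by (6). In terms of the old scheme, the expected number of probes saved is at least
$$(1-1/e)\Pr[\theta=0,\text{ light}]+\Pr[\theta=1,\text{ heavy}]-o(1).\tag{7}$$

It remains to show that the type of the run is almost independent of $\theta$. Condition on $F_{i-1}$ and $\omega$. For a node $v$ of stage $i$, let $\nu_v$ consist of the coins and signs at and below $v$. These variables are independent. The query selects $v$ with probability $\mu(v)$, independently of them and of $A$. Its remaining digits are then generated from $\nu_v$ alone.

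Apply Lemma 5.3 with $\varepsilon=4^\lambda/Q_{i-1}$ and $H(A)\le4^{-2\lambda}Q_{i-1}$, and use (4) for the nodes of larger mass. At a cost of $o(1)$ in total variation, we may treat $\nu_{v_i}$ as independent of $A$.

Under this law, averaging over the signs makes the remaining digits of $X$ uniform, for either value of $\theta$. So $\theta$ is a fair coin independent of $Y$, $X$ and the private coins. These determine whether the run is light or heavy.

By Lemma 5.4, expression (7) is at least $\frac12(1-1/e)\cdot0.4-o(1)\ge1/10$. ∎

*Proof of Theorem 5.1.* Apply Lemma 5.5 for $i=1,\dots,r$. The error stays below $1/3+o(1)\le0.34$. The final scheme makes a nonnegative number of probes, so the original structure makes at least $r/10$ in expectation. The densities are smooth by Lemma 5.2. ∎

**Corollary 5.6 (Optimality).** *Fix $0<\beta<1$, and let $d$ be as above. Consider any ordered-set implementation in which a word holds one key or $\log^{O(1)}n$ bits, and addresses have $\log^{O(1)}n$ bits. For every large $n$, there is a $(\beta,d)$-smooth $\mu$ such that $n$ insertions followed by $n$ predecessor queries, all at fresh keys from $\mu$, take $\Omega(n\log\log n)$ expected steps on one thread.*

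*Proof.* We may assume that the expected total cost is at most $n\log n$ for every $(\beta,d)$-smooth $\mu$. Fix one of the queries. Put the tails of all earlier arguments in $\omega$. A word holding such a key is then described by an index and $K$ digits, which is $O(\log n)$ bits.

With probability at least $2/3$, at most $3n\log n$ words, including local ones, are written before this query. By [4], a map with $m$ word-sized entries can be stored in $O(m)$ words and read with $O(1)$ probes. Store the written words in this way and simulate the query. If there are too many words, answer arbitrarily.

This is a 0-scheme with error at most $1/3$ and $Sw/n=\log^{O(1)}n$. The proof of Theorem 5.1 shows that the query takes $\Omega(\log\log n)$ expected steps, averaged over the hard densities. The distribution of these densities is the same for all $n$ queries. Sum over the queries, and fix a density that attains the average. ∎

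## 6 Related Work

Mehlhorn and Tsakalidis [1] introduced interpolation search trees and smooth densities. Belazzougui, Kaporis and Spirakis [5] and Čunát [6] obtain $O(\log\log n)$ sequential search time in linear space for wider smooth classes. The former also obtain $O(\log\log\log n)$ time in space $n^{1+1/\log\log n}$, and constant time in space $n^{1+\delta}$. Theorem 5.1 gives lower bounds of the same order at the two nonconstant points. Our static index over small dynamic buckets follows the layout of [5].

The closest concurrent work is the C-IST [2, 3], from which we take the idea of freezing a tree and rebuilding it collaboratively. The SkipTrie [7] and Ko's binary trie [8] support predecessor queries on integers. Their amortized bounds depend on the universe size and at least linearly on the contention. For arbitrary keys, Ko [9] proves an amortized bound for chromatic trees that is logarithmic in the size and additive in the point contention. Under high contention, that is better than the update bound of Theorem 4.1.

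Refreshing a node twice is due to Afek, Dauber and Touitou [10], and also underlies Jayanti's $f$-arrays [11]. Trees of immutable versions maintained in this way are due to Fatourou and Ruppert [12], who propagate every update to the root. Our gates stop most updates after $O(\log\log N)$ levels while keeping predecessor queries linearizable. Lemma 3.5 addresses asynchronous task allocation, for which Alistarh, Bender, Gilbert and Guerraoui [13] already obtain polylogarithmic overhead per thread using a progress tree. We include a proof to keep the construction explicit. Lemma 4.8 uses the covering argument of the Hardy–Littlewood maximal inequality.

Yao and Yao [14] prove a doubly-logarithmic lower bound for searching a sorted random table with no auxiliary structure. Pătraşcu and Thorup [15, 16] prove cell-probe bounds of the same form as Theorem 5.1 for worst-case key sets. Their hard instances are not independent samples from a smooth density.

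Our proof follows their strategy of eliminating probes by publishing popular and sampled cells, and Corollary 5.6 uses their reduction from dynamic to static structures. Our addition is a family of smooth densities on which this strategy succeeds, with queries drawn from the same density. Sampling with exponential variables is the discrete case of the Poisson functional representation [17]. Keeping adjacent intervals comparable by giving the outer digits equal weight goes back to Kahane [18].

## 7 Conclusion

On random workloads with smooth keys, a linearizable ordered set can match the sequential $O(\log\log n)$ expected amortized bound with up to $n/\log^4n$ threads, under every schedule. For smoothness exponents below 1 and polylogarithmic word size, no structure with predecessor queries is asymptotically faster over the whole class.

It remains open whether the bound extends to $p=\Theta(n)$ threads, and whether updates can be made wait-free at the same cost. We have not evaluated the structure experimentally.

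## References

[1] K. Mehlhorn and A. Tsakalidis. Dynamic interpolation search. *J. ACM* 40(3), 1993.

[2] T. Brown, A. Prokopec and D. Alistarh. Non-blocking interpolation search trees with doubly-logarithmic running time. *PPoPP*, 2020.

[3] A. Prokopec, T. Brown and D. Alistarh. Analysis and evaluation of non-blocking interpolation search trees. arXiv:2001.00413, 2020.

[4] M. Fredman, J. Komlós and E. Szemerédi. Storing a sparse table with O(1) worst case access time. *J. ACM* 31(3), 1984.

[5] D. Belazzougui, A. Kaporis and P. Spirakis. Random input helps searching predecessors. arXiv:1104.4353, 2011.

[6] V. Čunát. Predecessor problem on smooth distributions. arXiv:1511.08598, 2015.

[7] R. Oshman and N. Shavit. The SkipTrie: low-depth concurrent search without rebalancing. *PODC*, 2013.

[8] J. Ko. A lock-free binary trie. arXiv:2405.06208, 2024.

[9] J. Ko. The amortized analysis of a non-blocking chromatic tree. *OPODIS*, 2018.

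[10] Y. Afek, D. Dauber and D. Touitou. Wait-free made fast. *STOC*, 1995.

[11] P. Jayanti. f-arrays: implementation and applications. *PODC*, 2002.

[12] P. Fatourou and E. Ruppert. Lock-free augmented trees. *DISC*, 2024.

[13] D. Alistarh, M. Bender, S. Gilbert and R. Guerraoui. How to allocate tasks asynchronously. *FOCS*, 2012.

[14] A. Yao and F. Yao. The complexity of searching an ordered random table. *FOCS*, 1976.

[15] M. Pătraşcu and M. Thorup. Time-space trade-offs for predecessor search. *STOC*, 2006.

[16] M. Pătraşcu and M. Thorup. Randomization does not help searching predecessors. *SODA*, 2007.

[17] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64(11), 2018.

[18] J.-P. Kahane. Trois notes sur les ensembles parfaits linéaires. *Enseign. Math.* 15, 1969.
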